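# A SHORT PROOF OF THE RA-PEVI PERFORMANCE GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Revealing-Action Pessimistic Value Iteration (RA-PEVI) learns when to diagnose and how to intervene from logs in which a hidden damage state is only sometimes labeled. Its main guarantee bounds the excess cost over any comparator by twice the comparator's expected uncertainty penalty, plus the planning error. The existing proof uses stopped supermartingales, an intermediate transition kernel, confidence bounds for belief mixtures, and a sequence of hybrid models. We prove the same theorem, with the same assumptions and constants, without these devices. Selective labels are handled by observing that a growing list leaves each of its values at most once. Model error is handled by running a true and an estimated episode together: the algorithm's radius is a union bound on the probability that they separate. The same construction yields the $\widetilde O(N^{-1/2})$ rate with one logarithmic factor removed.

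## 1 INTRODUCTION

A tool-using agent can damage its environment in ways that later observations do not show. Anonymous (2027), which we call the source paper, studies an external harness that can pay to diagnose such damage and to intervene. It proposes RA-PEVI for learning the harness offline. Its main result, Theorem 1, states that with probability at least $1-\delta$ the learned policy $\widehat\pi$ satisfies

$$J_{T^\star}(\widehat\pi)-J_{T^\star}(\pi^\circ)\le 2\mathcal B_{\widehat T}(\pi^\circ)+\epsilon_{\rm plan}\qquad\text{for every policy }\pi^\circ .$$

Here $J_{T^\star}$ is the true expected cost and $\mathcal B_{\widehat T}$ is the expected total penalty in the estimated model.

Three features of the problem account for most of the existing proof. The labeled samples are selected adaptively. Each transition is estimated as a product of two factors, from different samples. Finally, the true and estimated models assign different beliefs to the same observations. Each feature receives its own machinery, which raises the question: *How little is needed to prove the guarantee in full?*

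We work throughout with the individual distributions that the algorithm estimates, which we call *cells*. The list of labels recorded in a cell is no more likely than the same list under independent sampling, so Hoeffding's inequality for coin flips suffices. We then couple a true and an estimated episode one cell at a time, hidden states included. The two factors never have to be recombined, and beliefs under the true model never appear.

Our contributions are as follows:

- We give a complete proof of the theorem from one prefix inequality and one coupling. The only outside tools are Hoeffding's inequality for independent coin flips and the maximal coupling of two finite distributions.
- We reuse the coupling to derive the source paper's finite-sample rate, avoiding its second hybrid argument and slightly sharpening its explicit bound.

## 2 RELATED WORK

**Pessimistic model-based learning.** The model, the algorithm and the theorem are due to Anonymous (2027), whose proof is the only earlier one we know. The closest other result is Theorem 4.4 of Yu et al. (2020), which has the same form for discounted MDPs and assumes a valid bound on the model error. Our final chain of three inequalities is theirs and the source paper's. The verification of the planner is standard dynamic programming (Smallwood & Sondik, 1973).

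**Simulation lemmas and coupling.** Bounds on value error in terms of transition error go back to Kearns & Singh (2002). Lee et al. (2023, Lemma E.1) give one for history-dependent policies in POMDPs, with a uniform horizon factor. Coupling is also an established route to such bounds. Kidambi et al. (2020) use it in offline RL, and Lobel & Parr (2024) use the related overlap of distributions, both for MDPs with a uniform error level. We apply the coupling separately to the two factors of a transition. This produces RA-PEVI's row-dependent radius and step-dependent weight directly.

**Adaptively selected samples.** Our prefix inequality is a finite form of optional skipping (Doob, 1936). Comparing an observed sequence with independent draws is familiar in PAC reinforcement learning (Strehl & Littman, 2008; Strehl et al., 2009), and Madhow et al. (2023) use a related tape model for adaptive offline data. The union bound over subsets is that of Weissman et al. (2003). We claim none of these tools as new. The contribution is a proof in which they replace the intermediate results listed in Table 1.

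## 3 PROBLEM FORMULATION

Sections 3 and 4 restate the source paper's setting and algorithm. All state, action and observation sets are finite.

### 3.1 Hidden damage and harness decisions

At step $h$ there is a hidden damage state $d_h\in\mathcal D$ and an observed state $x_h\in\mathcal X$. Initially $d_1=d_{\rm clean}$, and $x_1$ has the same law in every model considered. The harness picks a diagnostic $m_h$, observes $y_h\sim O_{h,m_h}(\cdot\mid d_h,x_h)$, and picks an intervention $i_h\in\mathcal I$. This determines the *row*

$$r_h=(h,d_h,x_h,i_h)\in\mathcal R:=[H]\times\mathcal D\times\mathcal X\times\mathcal I .$$

The true transition $T^\star$ consists of two draws. First, an observed outcome $u_h=(x_{h+1},e_h,z_h)\in\mathcal U$ is drawn from $Q^\star_{r_h}$. If it lies in the nonterminal set $\mathcal U_0=\{e=0\}$, then $d_{h+1}$ is drawn from $K^\star_{r_h,u_h}$. Otherwise the episode ends at $\tau=h$. Always $\tau\le H$.

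### 3.2 Deployment objective

The step cost $c_h=c_{\rm M}(x_h,m_h)+c_{\rm I}(x_h,m_h,y_h,i_h)$ lies in $[0,c_{\max}]$, and the terminal loss $\ell$ lies in $[0,L_{\max}]$. For a model $T$,

$$J_T(\pi)=\mathbb E_{T,\pi}\Big[\ell(z_\tau)+\sum_{h=1}^\tau c_h\Big].$$

The total paid after $c_h$, terminal loss included, lies in $[0,W_{h+1}]$, where $W_{h+1}=L_{\max}+(H-h)c_{\max}$.

The class $\Pi$ consists of the possibly randomized rules that map observed histories to actions. A policy keeps the same rule, including any internal filter, in every model. We write $\Pi^\star$ for the minimizers of $J_{T^\star}$ and set $\mathrm{SubOpt}(\pi)=J_{T^\star}(\pi)-\min_\Pi J_{T^\star}$.

### 3.3 Offline data and cells

The log contains $N$ episodes. Let $R^Q_h$ indicate that $d_h$ is revealed, and let $R^K_h$ indicate that both $d_h$ and $d_{h+1}$ are revealed.

A *cell* $j$ is a row $r$ or a pair $(r,u)\in\mathcal R\times\mathcal U_0$. It has an alphabet $\mathcal A_j$, a true law $\mu_j$, and a *record*, which is a word built up episode by episode:

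| Cell $j$ | $\mathcal A_j$ | $\mu_j$ | An episode that reaches the step $h$ of $r$ appends |
|---|---|---|---|
| $r$ | $\mathcal U$ | $Q^\star_r$ | $u_h$, if $r_h=r$ and $R^Q_h=1$ |
| $(r,u)$ | $\mathcal D$ | $K^\star_{r,u}$ | $d_{h+1}$, if $(r_h,u_h)=(r,u)$ and $R^K_h=1$ |

Each episode appends at most one letter to each record.

## 4 ALGORITHM: RA-PEVI

### 4.1 Estimation and pessimism

Let $n_j$ be the length of the record of $j$, and let $\widehat\mu_j$ be its empirical distribution. An empty record gets a fixed default that respects termination by step $H$. These estimates, also written $\widehat Q_r$ and $\widehat K_{r,u}$, define the model $\widehat T$.

Fix $\delta\in(0,1)$. Let $\Lambda_j=\Lambda_Q$ for rows and $\Lambda_j=\Lambda_K$ for pairs, where

$$\Lambda_Q=|\mathcal U|\log2+\log\frac{4N|\mathcal R|}{\delta},\qquad \Lambda_K=|\mathcal D|\log2+\log\frac{4N|\mathcal R||\mathcal U_0|}{\delta}.$$

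If $\mathcal U_0=\varnothing$, there are no pairs and $\Lambda_K$ is not needed. In either case,

$$\sum_j N\,2^{|\mathcal A_j|}e^{-\Lambda_j}\le\delta/2. \tag{1}$$

The cell radius is $\gamma_j=\min\{1,\sqrt{\Lambda_j/(2n_j)}\}$, with $\gamma_j=1$ when $n_j=0$. (The source paper writes $\beta_Q$ and $\beta_K$ for these.) The row radius and the penalty at a belief $\bar b$ are

$$\beta(r)=\min\Big\{1,\ \gamma_r+\sum_{u\in\mathcal U_0}\widehat Q_r(u)\gamma_{r,u}\Big\},\qquad \Gamma_h(\bar b,x,i)=W_{h+1}\sum_d\bar b(d)\,\beta(h,d,x,i). \tag{2}$$

### 4.2 Planning

Let $b_h$ and $\bar b_h$ be the beliefs computed by the Bayes filter of $(O,\widehat T)$ before and after the step-$h$ diagnostic. A fixed fallback belief is used after observations of probability zero. The backups are

$$\widehat Q^{\rm I}_h(\bar b,x,m,y,i)=c_{\rm I}(x,m,y,i)+\Gamma_h(\bar b,x,i)+\sum_{d,u}\bar b(d)\,\widehat Q_{(h,d,x,i)}(u)\,\widehat G_{h+1}(u), \tag{3}$$

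$$\widehat V_h(b,x)=\min_m\Big\{c_{\rm M}(x,m)+\sum_{d,y}b(d)\,O_{h,m}(y\mid d,x)\min_i\widehat Q^{\rm I}_h(\bar b^{m,y},x,m,y,i)\Big\}. \tag{4}$$

Here $\bar b^{m,y}$ is the posterior after $(m,y)$. For terminal $u$, $\widehat G_{h+1}(u)=\ell(z)$. For nonterminal $u$, it is $\widehat V_{h+1}$ at the updated belief and the next observed state. Exact planning takes the minimizing actions.

Define the expected penalty and the penalized cost by

$$\mathcal B_{\widehat T}(\pi)=\mathbb E_{\widehat T,\pi}\sum_{h=1}^\tau\Gamma_h(\bar b_h,x_h,i_h),\qquad \widetilde J(\pi)=J_{\widehat T}(\pi)+\mathcal B_{\widehat T}(\pi).$$

As in equation (19) of the source paper, the output $\widehat\pi$ has *planning error* $\epsilon_{\rm plan}$ if

$$\widetilde J(\widehat\pi)\le\inf_{\pi\in\Pi}\widetilde J(\pi)+\epsilon_{\rm plan}. \tag{5}$$

## 5 THEORETICAL ANALYSIS

We use the source paper's two assumptions, the second in the precise form given in its Appendix A.2.

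**Assumption 1** (Known diagnostics)**.** The kernels $O_{h,m}$ are known, and one diagnostic outputs $d_h$ exactly.

**Assumption 2** (Representative reveals)**.** Let $\mathcal F_{t-1}$ be the information in the first $t-1$ episodes. Given $\mathcal F_{t-1}$, episode $t$ follows the dynamics of Section 3.1 with fresh randomness. If $\mathcal G_h$ is its observed history through $i_h$, then

$$u_h\perp R^Q_h\mid\mathcal F_{t-1},\mathcal G_h,d_h,\qquad\text{and, for }u_h\in\mathcal U_0,\qquad d_{h+1}\perp R^K_h\mid\mathcal F_{t-1},\mathcal G_h,d_h,u_h .$$

Confidence is needed only for single cells. Let $\mathcal E$ be the event that $\mathrm{TV}(\mu_j,\widehat\mu_j)\le\gamma_j$ for every cell $j$.

**Lemma 1.** *Under Assumption 2, $\Pr(\mathcal E)\ge1-\delta/2$.*

**Theorem 1** (Anonymous, 2027, Theorem 1)**.** *Suppose Assumptions 1–2 hold. On $\mathcal E$, and hence with probability at least $1-\delta$,*

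$$J_{T^\star}(\widehat\pi)-J_{T^\star}(\pi^\circ)\le2\mathcal B_{\widehat T}(\pi^\circ)+\epsilon_{\rm plan}\qquad\text{for all }\pi^\circ\in\Pi .$$

*In particular, $\mathrm{SubOpt}(\widehat\pi)\le2\mathcal B_{\widehat T}(\pi^\star)+\epsilon_{\rm plan}$ for all $\pi^\star\in\Pi^\star$. Exact planning, by (3)–(4) or by alpha vectors, has $\epsilon_{\rm plan}=0$.*

Appendices B and C contain the proofs. They also explain the form of (2). Two coupled episodes can separate at the draw of $u_h$ or at the draw of $d_{h+1}$, which gives the two terms of $\beta$. A probability is at most one, which gives the truncation. A separation at step $h$ changes the cost by at most $W_{h+1}$, which gives the weight.

Table 1: Steps of the source paper's proof and their replacements.

| Source paper | This paper |
|---|---|
| Exponential supermartingales and optional stopping (Lemma 4) | One prefix inequality |
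| Intermediate kernel and confidence for joint rows (Appendix B.2) | Not needed |
| Test-function and belief-mixture bounds (Lemmas 2 and 3) | Not needed |
| $H+1$ hybrid models and their continuation values (Appendix C) | One coupling |
| A second family of hybrids, for the rate (Lemma 5) | The same coupling |

One could also adapt the argument of Yu et al. (2020). That route needs a reformulation over histories, a telescoping identity for value functions, a test-function bound, and confidence for joint rows, in addition to Lemma 1. The coupling replaces all four.

To state the rate, suppose the episodes are i.i.d., and let $q_j$ be the probability that an episode appends a letter to cell $j$. Fix $\pi^\star\in\Pi^\star$. Let $\rho_r$ be the probability that $\pi^\star$ visits row $r$ under $T^\star$, and put $\rho_{r,u}=\rho_rQ^\star_r(u)$. Among the cells with $\rho_j>0$, let $C_Q$ and $C_K$ be the largest ratios $\rho_j/q_j$ over rows and over pairs, with $\max\varnothing=0$. Let $S_{Q,h}$ and $S_{K,h}$ count these rows and pairs at step $h$. Set

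$$A_{Q,h}=\sqrt{\Lambda_QC_QS_{Q,h}},\qquad A_{K,h}=\sqrt{\Lambda_KC_KS_{K,h}},\qquad \overline W_h=\sum_{s=h}^HW_{s+1},$$

with $A_{K,h}=0$ if there are no pairs.

**Corollary 1** (Finite-sample rate)**.** *If in addition the episodes are i.i.d. and $C_{\rm lat}=\max\{C_Q,C_K\}<\infty$, then with probability at least $1-\delta$,*

$$\mathrm{SubOpt}(\widehat\pi)\le\frac4{\sqrt N}\sum_{h=1}^H\overline W_h\,(2A_{Q,h}+A_{K,h})+\epsilon_{\rm plan}.$$

This is the rate $\widetilde O(\sqrt{C_{\rm lat}/N})+\epsilon_{\rm plan}$. The source paper's explicit bound, its equation (25), has $3A_{Q,h}$ in place of $2A_{Q,h}$ and an extra factor $\sqrt{\log(4|\mathcal R|(1+|\mathcal U_0|)/\delta)}$. Appendix D gives the proof.

## 6 CONCLUSION

The RA-PEVI guarantee rests on two elementary facts. A selectively recorded word is no more likely than under independent sampling, and the row radius bounds the probability that a true and an estimated episode separate. Partial observability enters only through Bayes' rule in the estimated model.

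## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been formally verified.

## REFERENCES

Anonymous. Offline learning to diagnose and intervene in tool-using agents. Under review at ICLR, 2027.

J. L. Doob. Note on probability. *Annals of Mathematics*, 37:363–367, 1936.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49:209–232, 2002.

R. Kidambi, A. Rajeswaran, P. Netrapalli, and T. Joachims. MOReL: Model-based offline reinforcement learning. In *Advances in Neural Information Processing Systems*, 2020.

J. N. Lee, A. Agarwal, C. Dann, and T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. In *International Conference on Machine Learning*, 2023.

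D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*. American Mathematical Society, second edition, 2017.

S. Lobel and R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

S. Madhow, D. Qiao, M. Yin, and Y.-X. Wang. Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063, 2023.

M. Mitzenmacher and E. Upfal. *Probability and Computing*. Cambridge University Press, 2005.

R. D. Smallwood and E. J. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21:1071–1088, 1973.

A. L. Strehl and M. L. Littman. An analysis of model-based interval estimation for Markov decision processes. *Journal of Computer and System Sciences*, 74:1309–1331, 2008.

A. L. Strehl, L. Li, and M. L. Littman. Reinforcement learning in finite MDPs: PAC analysis. *Journal of Machine Learning Research*, 10:2413–2444, 2009.

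T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Laboratories, 2003.

T. Yu, G. Thomas, L. Yu, S. Ermon, J. Zou, S. Levine, C. Finn, and T. Ma. MOPO: Model-based offline policy optimization. In *Advances in Neural Information Processing Systems*, 2020.

## A PROOF PRELIMINARIES

For distributions on a finite set,

$$\mathrm{TV}(\mu,\nu)=\max_S\{\nu(S)-\mu(S)\}=1-\sum_a\min\{\mu(a),\nu(a)\}.$$

Theorem 1 uses two textbook facts.

**Hoeffding's inequality** (Hoeffding, 1963). The mean of $n$ independent Bernoulli($p$) variables exceeds $p+\varepsilon$ with probability at most $e^{-2n\varepsilon^2}$, for every $\varepsilon>0$.

**Maximal coupling** (Levin & Peres, 2017, Section 4.2). One can draw $X\sim\mu$ and $Y\sim\nu$ jointly so that $\Pr(X=Y=a)=\min\{\mu(a),\nu(a)\}$ for all $a$. Then $\Pr(X\ne Y)=\mathrm{TV}(\mu,\nu)$.

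## B CONFIDENCE UNDER SELECTIVE REVEALS

*Proof of Lemma 1.* Fix a cell and drop the index $j$. By Assumption 2, for every letter $a$,

$$\Pr(\text{episode }t\text{ appends }a\mid\mathcal F_{t-1})=\mu(a)\Pr(\text{episode }t\text{ appends a letter}\mid\mathcal F_{t-1}).$$

To see this, condition further on $(\mathcal G_h,d_h)$, and also on $u_h$ if the cell is a pair. This determines whether the cell is visited. If it is, the letter has law $\mu$ and is independent of the reveal indicator.

Let $L_t$ be the record after $t$ episodes, and let $f(w)$ be the probability that the record ever equals the word $w$. A record only grows, so it enters and leaves each word at most once. Hence

$$f(wa)=\sum_{t=1}^N\Pr(L_{t-1}=w,\,L_t=wa)=\mu(a)\sum_{t=1}^N\Pr(L_{t-1}=w,\,L_t\ne w)\le\mu(a)f(w).$$

By induction, $\Pr(L_N=a_1\cdots a_n)\le\mu(a_1)\cdots\mu(a_n)$, which is the probability of that word under $n$ independent draws.

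Call a word of length $n\ge1$ *bad* if some $S\subseteq\mathcal A$ has frequency greater than $\mu(S)+\sqrt{\Lambda/(2n)}$ in it. By Hoeffding's inequality, $n$ independent draws form a bad word with probability at most $2^{|\mathcal A|}e^{-\Lambda}$. Summing over $n\le N$, the record $L_N$ is bad with probability at most $N2^{|\mathcal A|}e^{-\Lambda}$. Since $\mathrm{TV}\le1$, any other record, including the empty one, has $\mathrm{TV}(\mu,\widehat\mu)\le\gamma$. Summing over cells and using (1) finishes the proof. □

## C PROOF OF THE PERFORMANCE GUARANTEE

*Proof of Theorem 1.* Fix a dataset in $\mathcal E$ and any $\pi\in\Pi$. Write $\widehat{\mathbb E}=\mathbb E_{\widehat T,\pi}$. Put $\xi_h=\beta(r_h)$ for $h\le\tau$ and $\xi_h=0$ otherwise.

**Step 1: the penalty.** Actions are chosen from the observed history, so they carry no further information about $d_h$. Under $\widehat T$, Bayes' rule therefore makes $b_h$ and $\bar b_h$ the conditional laws of $d_h$ given the observed history through $m_h$ and through $i_h$, respectively. By the tower property,

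$$\mathcal B_{\widehat T}(\pi)=\sum_{h=1}^HW_{h+1}\,\widehat{\mathbb E}\,\xi_h. \tag{6}$$

**Step 2: the coupling.** Run $\pi$ under $T^\star$ and under $\widehat T$ from the same initial state. As long as the two runs agree, hidden states included:

- give them the same $m_h$, $y_h$ and $i_h$;
- draw their outcomes $u_h$ by a maximal coupling;
- if these agree and are nonterminal, draw their states $d_{h+1}$ by a maximal coupling.

After the first disagreement, finish the runs independently. Every draw has its prescribed law given the joint past, so each run has the correct distribution. Let $\sigma$ be the first $h$ at which the draws of $u_h$ or $d_{h+1}$ disagree, with $\sigma=\infty$ if there is none.

Suppose the runs arrive together at a row $r$ at step $h$. On $\mathcal E$, the conditional probability that $\sigma=h$ is at most

$$\gamma_r+\sum_{u\in\mathcal U_0}\min\{Q^\star_r(u),\widehat Q_r(u)\}\,\gamma_{r,u}. \tag{7}$$

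It is also at most one, so it is at most $\beta(r)$. Hence $\Pr(\sigma=h)\le\widehat{\mathbb E}\,\xi_h$.

If $\sigma=\infty$, the runs have equal cost. If $\sigma=h$, they share $c_1,\dots,c_h$, and what each pays afterwards lies in $[0,W_{h+1}]$. By (6),

$$|J_{T^\star}(\pi)-J_{\widehat T}(\pi)|\le\sum_{h=1}^HW_{h+1}\Pr(\sigma=h)\le\mathcal B_{\widehat T}(\pi). \tag{8}$$

**Step 3: the comparison.** For the fixed dataset, (8) holds for every policy. Applying it to $\widehat\pi$, then using (5), and then applying it to $\pi^\circ$ gives

$$J_{T^\star}(\widehat\pi)\le\widetilde J(\widehat\pi)\le\widetilde J(\pi^\circ)+\epsilon_{\rm plan}\le J_{T^\star}(\pi^\circ)+2\mathcal B_{\widehat T}(\pi^\circ)+\epsilon_{\rm plan}.$$

The choice $\pi^\circ=\pi^\star$ gives the bound on $\mathrm{SubOpt}(\widehat\pi)$.

**Step 4: exact planning.** Let $v_h=\widehat V_h(b_h,x_h)$ for $h\le\tau$, and $v_h=\ell(z_\tau)$ for $h>\tau$. By Step 1, the sums in (3) and (4) are conditional expectations over $u_h$ and $y_h$ under $\widehat T$. The actions of $\pi$ do no better than the two minima in (4), so

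$$\widehat{\mathbb E}\,v_h\le\widehat{\mathbb E}\big[\mathbf 1\{h\le\tau\}(c_h+\Gamma_h)+v_{h+1}\big],$$

with equality if $\pi$ takes the minimizing actions. Summing over $h$ gives $\widehat{\mathbb E}\,v_1\le\widetilde J(\pi)$, with equality in that case. The left side does not depend on $\pi$. Thus the deterministic policy defined by (3)–(4) minimizes $\widetilde J$ over $\Pi$.

An alpha vector lists the penalized costs of one deterministic policy tree from each damage state, and exact alpha-vector planning returns a tree of least penalized cost. It therefore attains the same minimum. In both cases $\epsilon_{\rm plan}=0$. □

## D FINITE-SAMPLE RATE

The coupling converts the penalty to true occupancies. The remaining Chernoff and Cauchy–Schwarz steps follow Appendix D.3 of the source paper, with a different threshold.

*Proof of Corollary 1.* Work on $\mathcal E$ and apply the coupling to $\pi^\star$. Let $a^Q_h$ and $a^K_h$ be the sums of $\rho_j\gamma_j$ over the rows and over the pairs at step $h$. Bounding the minimum in (7) by $Q^\star_r(u)$ gives

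$$\Pr(\sigma=h)\le a^Q_h+a^K_h .$$

Since $0\le\gamma_{r,u}\le1$, replacing $\widehat Q_r$ by $Q^\star_r$ changes the sum in (2) by at most $\mathrm{TV}(Q^\star_r,\widehat Q_r)\le\gamma_r$. Hence $\mathbb E_{T^\star,\pi^\star}\xi_h\le2a^Q_h+a^K_h$. The value $\xi_h\in[0,1]$ is the same in both runs unless $\sigma<h$, so

$$\widehat{\mathbb E}\,\xi_h\le\mathbb E_{T^\star,\pi^\star}\xi_h+\Pr(\sigma<h)\le\sum_{k\le h}(2a^Q_k+a^K_k).$$

Substituting into (6) yields

$$\mathcal B_{\widehat T}(\pi^\star)\le\sum_{h=1}^H\overline W_h\,(2a^Q_h+a^K_h). \tag{9}$$

Next, each cell with $q_j>0$ satisfies

$$\gamma_j\le2\sqrt{\Lambda_j/(Nq_j)} \tag{10}$$

with probability at least $1-e^{-\Lambda_j}$. If $Nq_j\le4\Lambda_j$, this follows from $\gamma_j\le1$. Otherwise, note that $n_j$ is Binomial$(N,q_j)$ and that (10) holds whenever $n_j\ge Nq_j/8$. The Chernoff bound (Mitzenmacher & Upfal, 2005, Theorem 4.5) states that $\Pr(n_j\le(1-\theta)Nq_j)\le e^{-\theta^2Nq_j/2}$ for $0<\theta<1$. With $\theta=7/8$, the failure probability is at most $e^{-Nq_j/4}\le e^{-\Lambda_j}$.

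By (1) and Lemma 1, the event $\mathcal E$ and all the bounds (10) hold together with probability at least $1-\delta$. The occupancies of the rows at step $h$ sum to at most one, so Cauchy–Schwarz gives

$$a^Q_h\le2\sqrt{\frac{\Lambda_QC_Q}{N}}\sum_{r\text{ at step }h}\sqrt{\rho_r}\le\frac{2A_{Q,h}}{\sqrt N}.$$

In the same way, $a^K_h\le2A_{K,h}/\sqrt N$. Inserting these bounds into (9) and applying Theorem 1 proves the corollary. □
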